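\documentclass[journal,onecolumn]{IEEEtran}
\makeatletter
\let\proof\@undefined
\let\endproof\@undefined
\makeatother
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\bx{\mathbf{x}} \def\by{\mathbf{y}} \def\bz{\mathbf{z}} \def\bn{\mathbf{n}}
\def\bu{\mathbf{u}} \def\bv{\mathbf{v}} \def\bw{\mathbf{w}}
\def\bF{\mathbf{F}} \def\bG{\mathbf{G}} \def\bT{\mathbf{T}} \def\bI{\mathbf{I}}
\def\bth{\boldsymbol{\theta}} \def\bSig{\boldsymbol{\Sigma}}
\def\cN{\mathcal{N}} \def\Ex{\mathbb{E}}

\begin{document}
\title{The AWGN Channel with Noisy Output Feedback and Expected Power: The Exact Error Exponent on an Interval Below the Critical Rate, and the Limits of Linear Inner Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study fixed-length coding over the additive white Gaussian noise (AWGN) channel when the output is returned, uncoded, over a second AWGN channel and the input obeys an expected power constraint. Chance and Love bounded the error exponent of this channel from below by concatenating an open-loop code with a linear inner code. We give an explicit achievable exponent that is strictly larger than their bound at every positive rate below capacity. For every signal-to-noise ratio and every positive feedback noise variance, we prove that it is optimal on an interval that begins strictly below the critical rate and ends at capacity. The converse extracts an open-loop code from an arbitrary feedback code and applies a theorem of Burnashev. At the remaining rates, we prove optimality only under the hypothesis that Shannon's open-loop lower bound is tight. We also describe all linear inner codes, with any number of symbols per block. On an interval ending at capacity, their best exponent is the Chance--Love formula with the inner blocklength replaced by a real number, and it falls strictly short of the exponent of general codes.
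\end{abstract}

\begin{IEEEkeywords}
additive Gaussian noise channels, concatenated coding, critical rate, linear feedback, noisy feedback, reliability function
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{N}{oiseless} feedback lets the error probability of the AWGN channel decay doubly exponentially under an expected power constraint \cite{SK}. Gaussian noise on the feedback link brings the decay back to a single exponential \cite{KLW07}. This raises two questions: what is the best exponent, and how much of it can linear processing deliver? We consider both for passive feedback, in which the transmitter sees the channel output plus independent noise of variance $\sigma^2$.

Kim, Lapidoth, and Weissman \cite{KLW07} bounded the exponent from both sides and showed that it is of order $1/\sigma^2$ for small $\sigma$. Their scheme detects likely errors and retransmits at high power. Chance and Love \cite{CL} instead sent each symbol of an outer code through a linear inner code of length $N$. With $S(N)$ the signal-to-noise ratio (SNR) of that inner code at its best power split, and $E_{Sh}$ Shannon's open-loop lower bound, their result \cite[Lemma 7]{CL} amounts to the achievability of
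\begin{equation}
E_{CL}(R)=\max_{N=1,2,\ldots}\frac1N E_{Sh}\big(NR;S(N)\big).\label{ECL}
\end{equation}
They conjectured that their inner code has the best structure for a single symbol. That structure was derived by an arithmetic--geometric mean argument in \cite{Agrawal}, a class of sequential schemes was optimized in \cite{Mishra}, and global optimality for a single symbol was established in \cite{Nam}. Related models include peak energy constraints at zero rate \cite{BY,XK} and coded feedback \cite{KLW11,BS}.

Without feedback, Shannon \cite{Shannon} found the exponent above the critical rate. Burnashev \cite{Burnashev}, following Barg and McGregor \cite{BM}, proved that the random coding bound stays tight on an interval below it, at every SNR. These proofs use the distance distribution of a fixed codebook, so they do not apply directly when the transmitted word depends on the noise.

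The contributions are listed below. All assume passive feedback, $\sigma^2>0$, and an expected power constraint.
\begin{itemize}
\item For general codes (Theorem \ref{thm:main}, the main result):
\begin{itemize}
\item An explicit exponent $E^*(R)$ is achievable and strictly exceeds (\ref{ECL}) for $0<R<C$.
\item $E^*$ is the reliability function for $R_B<R<C$, where $R_B$ is explicit and lies strictly below the critical rate.
\item For $0<R\le R_B$ we do not determine the reliability function. We show that it can exceed $E^*$ only if Shannon's lower bound can be beaten without feedback.
\end{itemize}
\item For linear inner codes (Lemma \ref{lem:snr} and Theorem \ref{thm:lin}):
\begin{itemize}
\item The best common SNR for $K$ symbols in $N$ channel uses is found for all $K\le N$. It depends on $K$ and $N$ only through $N/K$.
\item The bound (\ref{ECL}) holds with a real $N\ge1$. On an interval ending at capacity, no linear inner code does better.
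\end{itemize}
\end{itemize}

Several tools are borrowed. The retransmission step, and the idea of bounding a feedback exponent by an open-loop one, come from \cite{KLW07,KLW11}. The random coding and expurgation estimates follow Gallager \cite{Gallager}. Our converse adds a one-parameter family of side information, which trades rate against SNR so that the bounds meet. The side information has the form of Costa's auxiliary variable \cite{Costa}, and it localizes the code much as the Elias bound does.

Section II sets up the model and recalls the open-loop results. Section III treats linear inner codes, and Section IV their concatenated exponent. Section V proves the main theorem. Section VI evaluates two examples. One optimization is deferred to the Appendix.

\section{General Closed-Loop Coding}
\subsection{The System}
Rates are in nats. At channel use $k=1,\ldots,L$ the receiver obtains $y[k]=x[k]+z[k]$, and the transmitter then observes $y[k]+n[k]$. The variables $z[k]\sim\cN(0,1)$ and $n[k]\sim\cN(0,\sigma^2)$ are independent of each other and of the message $m$, which is uniform on a set of size $M\ge e^{LR}$. Each $x[k]$ is a measurable function of $m$ and the earlier observations. The power constraint is
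\begin{equation}
\Ex\|\bx\|^2\le L\rho,\label{power}
\end{equation}
averaged over the message and the noise. Let $P_e^*(L,R)$ be the infimum of the average error probability. The reliability function is
\[
E_{FB}(R)=\limsup_{L\to\infty}-\tfrac1L\ln P_e^*(L,R),
\]
and the capacity is $C=\frac12\ln(1+\rho)$. Throughout, $\rho>0$ and $\sigma^2>0$. We write $\phi_r$ for the density of independent $\cN(0,r)$ variables.

\subsection{Splitting the Noise}
Put
\[
b=\frac1{1+\sigma^2},\qquad s=1-b=\sigma^2b,\qquad \kappa=\frac\rho b .
\]
The vectors $\bw=b(\bz+\bn)$ and $\bu=\bz-\bw$ are independent and white, with variances $b$ and $s$, and
\[
\by=\bx+\bw+\bu .
\]
The input $x[k]$ is a function of $m$ and $w[1],\ldots,w[k-1]$. The transmitter learns nothing about $\bu$.

For $0\le\alpha<1$, define
\begin{equation}
\bv=\bw+\alpha\bx,\qquad I_\alpha=\tfrac12\ln(1+\kappa\alpha^2),\qquad
\rho_\alpha=\frac{(1-\alpha)^2\rho}{s(1+\kappa\alpha^2)}.\label{genie}
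\end{equation}
By induction, $x[k]$ is a function of $m$ and $v[1],\ldots,v[k-1]$, and we write $\bx=\bx_m(\bv)$. The density of $\bv$ given $m$ is $\phi_b(\bv-\alpha\bx_m(\bv))$, and $\bu$ is independent of $(m,\bv)$. With $\omega=\kappa\alpha/(1+\kappa\alpha^2)$,
\begin{equation}
\by=[1+(1-\alpha)\omega]\bv+(1-\alpha)(\bx-\omega\bv)+\bu,\qquad
\bx-\omega\bv=\frac{\bx-\kappa\alpha\bw}{1+\kappa\alpha^2}.\label{resid}
\end{equation}
A receiver that knows $\bv$ therefore faces a fixed codebook. We will see that $\bv$ reveals at most $I_\alpha$ nats per channel use and leaves an SNR of at most $\rho_\alpha$.

\subsection{Open-Loop Exponents}
Let $E_{NoFB}(R;P)$ be the reliability function without feedback, for unit noise variance and codewords of energy at most $LP$. Put $J(c)=-\frac12\ln(1-c^2)$. For $t>0$, the random coding and expurgated functions are
\begin{align*}
E_0(t,P)&=\min_{a\in\mathbb R,\,h>0}\Big\{\frac{(1-a)^2P}2+\frac{h-1-\ln h}2+\frac t2\ln\Big(1+\frac{a^2P}h\Big)\Big\},\\
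E_x(t,P)&=\min_{0\le c<1}\Big\{\frac{P(1-c)}4+tJ(c)\Big\}.
\end{align*}
For $P>0$, differentiation shows that the minimizers have $a,c\in(0,1)$ and satisfy
\begin{align}
P&=\frac t{1-a}-\frac1a,\qquad h=1+a(1-a)P,&\partial_PE_0&=\frac{1-a}2,\label{stat0}\\
P&=\frac{4tc}{1-c^2},&\partial_PE_x&=\frac{1-c}4.\label{statx}
\end{align}
Both functions vanish at $P=0$ and are increasing and strictly concave in $P$. They agree at $t=1$, where $a=(1+c)/2$. Let $e(t,P)$ be $E_0(t,P)$ for $t\le1$ and $E_x(t,P)$ for $t\ge1$. In these two cases, $2(1+P)\partial_Pe$ equals $t-(1-a)^2/a$ and $t-(1-c)\big(\frac t{1+c}-\frac12\big)$, respectively. Hence
\begin{equation}
\partial_Pe(t,P)<\frac t{2(1+P)}.\label{slope}
\end{equation}
We use three published results.

\emph{1) Shannon's bounds} \cite{Shannon}, \cite[Sec.~7.4]{Gallager}. We have $E_{Sh}\le E_{NoFB}\le E_{sp}$, where
\[
E_{Sh}(R;P)=\sup_{t>0}[e(t,P)-tR],\qquad E_{sp}(R;P)=\sup_{t>0}[E_0(t,P)-tR].
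\]
Both bounds are continuous for $R,P>0$. The lower bound has three pieces:
\begin{itemize}
\item At $R=J(c)$, where $c$ solves (\ref{statx}) for some $t\ge1$, it equals $P(1-c)/4$.
\item For $J(c)\le R\le-\frac12\ln(1-c)$, where $c$ solves (\ref{statx}) for $t=1$, it equals $e(1,P)-R$.
\item At $R=\frac12\ln(1+a^2P/h)$, where $(a,h)$ solves (\ref{stat0}) for some $t\le1$, it equals $\frac12[(1-a)^2P+h-1-\ln h]$ and coincides with $E_{sp}$.
\end{itemize}

\emph{2) Burnashev's theorem} \cite[Theorem 1 and Remark 1]{Burnashev}. For $0<c<1$, let
\[
B(c)=(1+\tau)\ln(1+\tau)-\tau\ln\tau,\qquad \tau=\tfrac12\big[(1-c^2)^{-1/2}-1\big].
\]
Then $B(c)<-\frac12\ln(1-c)$, and for $P=4c/(1-c^2)$,
\begin{equation}
E_{NoFB}(R;P)=E_{Sh}(R;P),\qquad B(c)<R<\tfrac12\ln(1+P).\label{burn}
\end{equation}
The theorem is stated there for equal-energy codes. Appending one coordinate to equalize the energies gives (\ref{burn}). Note also that $B(c)\ge\ln(1+\tau)+\frac\tau{1+\tau}>\ln(1+2\tau)=J(c)$.

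\emph{3) Sphere packing for parallel channels} \cite{Ebert,Nakiboglu}. Consider a fixed bank of independent Gaussian channels with noise variances $r_i$, used without feedback at energy $\mathcal E$ and rate $R>0$ per use of the bank. Its exponent per use is at most
\begin{equation}
\sup_{t>0}\ \max_{p_i\ge0,\ \sum p_i\le\mathcal E}\Big[\sum_iE_0(t,p_i/r_i)-tR\Big].\label{parallel}
\end{equation}
This remains true if the energy is constrained only on average over the codebook. Indeed, a fraction at least $\epsilon/(1+\epsilon)$ of the codewords have at most $1+\epsilon$ times the average energy, and (\ref{parallel}) is continuous.

\section{The Inner Code: Linear Feedback with Several Symbols}
\subsection{General Linear Feedback Encoding}
A linear inner code sends a vector $\bth\in\mathbb R^K$ of outer code symbols in $N$ channel uses as
\[
\bx=\bG\bth+\bF(\bz+\bn).
\]
Here $\bG$ is $N\times K$ and $\bF$ is strictly lower triangular. The codes of \cite{CL} have $K=1$. The matrix $\bT=\bI+\bF/b$ is lower triangular with unit diagonal, and $\by=\bG\bth+\bT\bw+\bu$. Let $\lambda_1\le\cdots\le\lambda_N$ be the eigenvalues of $\bT\bT^T$.

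\begin{lemma}\label{lem:spec}
The noise covariance $\bSig=s\bI+b\bT\bT^T$ has eigenvalues $s+b\lambda_i$, and
\[
\Ex\|\bx\|^2=\Ex\|\bG\bth\|^2+b\sum_i(\lambda_i-1).
\]
Positive numbers $\lambda_i$ arise from some $\bF$ if and only if $\prod_i\lambda_i=1$.
\end{lemma}
\begin{proof}
The energy formula follows from $\|\bT-\bI\|_F^2=\mathrm{tr}(\bT\bT^T)-N$, and the product condition from $\det\bT=1$.

The converse is the geometric mean decomposition \cite{GMD}, whose proof we recall. A positive definite matrix of determinant one has an eigenvalue at most $1$ and an eigenvalue at least $1$. A rotation therefore makes its first diagonal entry equal to $1$. The Schur complement of that entry is again positive definite with determinant one, and rotating the other coordinates conjugates it. By induction, $\mathrm{diag}(\lambda_i)$ is orthogonally similar to a matrix whose Cholesky factor has unit diagonal. Take that factor as $\bT$.
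\end{proof}

\subsection{Optimization of Received SNR}
Say that an inner code has \emph{common SNR} $S$ if $\bG^T\bSig^{-1}\bG=S\bI$, and $\Ex\|\bx\|^2\le N\rho$ when $\Ex[\bth\bth^T]=\bI$. The outer code then sees $K$ independent AWGN channels of SNR $S$. For real $\nu\ge1$, define
\begin{equation}
S(\nu)=\max_{\mu>0}\frac{\nu\rho-b\,[\mu^{1-\nu}+(\nu-1)\mu-\nu]}{s+b\mu^{1-\nu}}.\label{S}
\end{equation}
As a supremum of continuous functions, $S(\cdot)$ is lower semicontinuous.

\begin{lemma}\label{lem:snr}
For $1\le K\le N$, the largest common SNR of a linear inner code is $S(N/K)$.
\end{lemma}
\begin{proof}
Let $\nu=N/K$. If the common SNR is $S>0$, then $(S\bSig)^{-1/2}\bG$ has orthonormal columns. Hence $\mathrm{tr}(\bG^T\bG)\ge S\sum_{i\le K}(s+b\lambda_i)$, and Lemma \ref{lem:spec} gives
\[
N\rho\ge S\sum_{i\le K}(s+b\lambda_i)+b\sum_{i\le N}(\lambda_i-1).
\]
Let $\mu$ be the geometric mean of the last $N-K$ eigenvalues, with $\mu=1$ if $K=N$. The first $K$ then have geometric mean $\mu^{1-\nu}$. The arithmetic--geometric mean inequality, applied to each group, yields $S\le S(\nu)$.

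For equality, let $\mu$ attain (\ref{S}) and let $p>0$ be the numerator there. By Lemma \ref{lem:spec}, some $\bF$ has $K$ eigenvalues $\lambda_i$ equal to $\mu^{1-\nu}$ and the others equal to $\mu$. Take the columns of $\bG$ to be $\sqrt p$ times orthonormal eigenvectors of $\bSig$ for the first group.
\end{proof}

For $K=1$ and $\mu=\beta^{-2}$, the ratio in (\ref{S}) is the SNR of the Chance--Love scheme with parameter $\beta$. That case of the lemma is known \cite{Agrawal,Nam}.

\subsection{Upper Bound on Received SNR}
The next bound links linear codes to the general converse. For $\alpha=0$ and integer $\nu$, it is the bound $S(\nu)\le\nu\rho/s$ of \cite[Lemma 3]{CL}.

\begin{lemma}\label{lem:cmp}
For $\nu\ge1$ and $0\le\alpha<1$, we have $S(\nu)\le\bar S_\alpha(\nu):=e^{2\nu I_\alpha}(1+\nu\rho_\alpha)-1$. If also $\alpha>0$ and $t>0$, then
\begin{equation}
\frac1\nu\, e\big(t,\bar S_\alpha(\nu)\big)<tI_\alpha+e(t,\rho_\alpha).\label{cmp}
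\end{equation}
\end{lemma}
\begin{proof}
By lower semicontinuity, it suffices to prove the first claim for $\nu=N/K$. Use the optimal code of Lemma \ref{lem:snr} with $\bth\sim\cN(0,\bI)$. Then
\[
\tfrac K2\ln(1+S(\nu))=I(\bth;\by)\le I(\bth;\bv)+I(\bth;\by|\bv).
\]
Since $\Ex[\bx^T\bw]=0$, we have $\Ex\|\bv\|^2\le Nb(1+\kappa\alpha^2)$. Given $\bth$, the vector $\bv$ has the same differential entropy as $\bw$. Thus $I(\bth;\bv)\le NI_\alpha$.

Given $\bv$, the vector $\bx$ is affine in $\bth$, so its conditional covariance has rank at most $K$. By (\ref{resid}), its trace is at most $\Ex\|\bx-\omega\bv\|^2\le N\rho/(1+\kappa\alpha^2)$. Concavity of the logarithm gives $I(\bth;\by|\bv)\le\frac K2\ln(1+\nu\rho_\alpha)$, which proves the first claim.

Integrating (\ref{slope}) from $\nu\rho_\alpha$ to $\bar S_\alpha(\nu)$ gives $e(t,\bar S_\alpha(\nu))<t\nu I_\alpha+e(t,\nu\rho_\alpha)$. By concavity, $e(t,\nu\rho_\alpha)\le\nu e(t,\rho_\alpha)$.
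\end{proof}

\section{The Concatenated Coding Scheme}
Fix a linear inner code and use it on consecutive blocks. Allow any open-loop outer code and any decoder, subject to (\ref{power}). Let $E_{lin}(R)$ be the supremum of the resulting exponents over all $N$, $K$, $\bF$, and $\bG$.

By Lemma \ref{lem:spec}, an inner code can create many different noise levels. The next lemma, proved in the Appendix, shows that two suffice: one for the directions that carry the signal and one for the rest.

\begin{lemma}\label{lem:two}
Let $t>0$, $p_i\ge0$, and $\lambda_i>0$, with $\prod_{i=1}^N\lambda_i=1$ and $\sum_{i=1}^N(p_i+b\lambda_i)\le N(\rho+b)$. Then
\[
\frac1N\sum_{i=1}^NE_0\Big(t,\frac{p_i}{s+b\lambda_i}\Big)\le\sup_{\nu\ge1}\frac1\nu E_0\big(t,S(\nu)\big).
\]
\end{lemma}

\begin{theorem}\label{thm:lin}
For $0<R<C$, with suprema taken over real $\nu$,
\begin{equation}
\Lambda(R):=\sup_{\nu\ge1}\frac1\nu E_{Sh}\big(\nu R;S(\nu)\big)\le E_{lin}(R)\le\sup_{\nu\ge1}\frac1\nu E_{sp}\big(\nu R;S(\nu)\big).\label{lin}
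\end{equation}
The rate $R_{lin}=\sup_{\nu\ge1}\nu^{-1}E_0(1,S(\nu))$ is less than $C$, and the two bounds coincide for $R_{lin}\le R<C$.
\end{theorem}
\begin{proof}
For $\nu=N/K$, use the code of Lemma \ref{lem:snr}. It has $\bG^T\bG=p\bI$, so every outer code of unit power meets (\ref{power}). Shannon's bound for an outer code of length $L/\nu$ and rate $\nu R$ gives the exponent $\nu^{-1}E_{Sh}(\nu R;S(\nu))$. This is lower semicontinuous in $\nu$, so its suprema over rational and real $\nu$ agree.

For the upper bound, pass to an eigenbasis of $\bSig$. The outer code is then an open-loop code of rate $NR$ for a bank with noise variances $s+b\lambda_i$ and energy $N\rho-b\sum_i(\lambda_i-1)$. Apply (\ref{parallel}), divide by $N$, and use Lemma \ref{lem:two}.

Lemma \ref{lem:cmp} with $\alpha=b$, followed by (\ref{slope}), gives
\[
R_{lin}\le I_b+E_0(1,\rho_b)<I_b+\tfrac12\ln(1+\rho_b)=C .
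\]
Finally, $E_0(t,P)\le tE_0(1,P)$ for $t\ge1$. When $R\ge R_{lin}$, the terms with $t>1$ in the upper bound are therefore nonpositive. The terms with $t\le1$ have a nonnegative supremum and also occur in $\Lambda(R)$.
\end{proof}

Restricting $\nu$ to integers shows that $\Lambda\ge E_{CL}$.

\section{The Error Exponent of General Codes}
We now allow arbitrary encoders. The exponent $E^*$ consists of two curves joined by a line segment. Both curves are parametrized by the $\alpha$ of (\ref{genie}).

For the low-rate curve, let $0<\alpha<1$, $g=2+\kappa\alpha(1+\alpha)$, $c=\kappa\alpha(1-\alpha)/g$, and
\begin{equation}
R_\ell=\frac12\ln\frac{g^2}{4(1+\kappa\alpha)},\qquad
E_\ell=\frac{(1-\alpha)^2\rho}{2sg},\qquad
t_\ell=\frac{(1-\alpha)(1+\kappa\alpha)}{\sigma^2\alpha g}.\label{low}
\end{equation}
For the high-rate curve, let $0<\alpha<b$, $h=1+\kappa\alpha(1-\alpha/b)/(1+\kappa\alpha^2)$, and
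\begin{equation}
R_u=\frac12\ln\frac{1+\kappa\alpha}h,\qquad
E_u=\frac{(1-\alpha/b)^2\rho}{2s(1+\kappa\alpha^2)}+\frac{h-1-\ln h}2,\qquad
t_u=\frac{(b-\alpha)(1+\kappa\alpha)}{s\alpha(1+\kappa\alpha^2)}.\label{high}
\end{equation}
Both $t_\ell$ and $t_u$ decrease strictly from $\infty$ to $0$. Since $g=(1+\kappa\alpha)+(1+\kappa\alpha^2)$, the equations $t_\ell=1$ and $t_u=1$ are the same cubic,
\[
(b-\alpha)(1+\kappa\alpha)=s\alpha(1+\kappa\alpha^2).
\]
Let $\alpha_1$ be its unique root in $(0,b)$, and let $c_1=c(\alpha_1)$. Define
\[
R_x=I_{\alpha_1}+J(c_1),\qquad R_B=I_{\alpha_1}+B(c_1),\qquad R_{cr}=I_{\alpha_1}-\tfrac12\ln(1-c_1).
\]
By Section II-C, $R_x<R_B<R_{cr}$. We call $R_{cr}$ the critical rate, and we set
\begin{equation}
E^*(R)=\begin{cases}
E_\ell(\alpha),&R=R_\ell(\alpha),\ 0<\alpha\le\alpha_1,\\
E_\ell(\alpha_1)+R_x-R,&R_x\le R\le R_{cr},\\
E_u(\alpha),&R=R_u(\alpha),\ \alpha_1\le\alpha<b.
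\end{cases}\label{Estar}
\end{equation}
Let $\alpha(R)$ be the parameter used at rate $R$, with $\alpha(R)=\alpha_1$ on the segment.

\begin{lemma}\label{lem:id}
Formula (\ref{Estar}) defines a positive continuous function on $(0,C)$. With $\alpha=\alpha(R)$, we have $R>I_\alpha$ and
\[
E^*(R)=E_{Sh}(R-I_\alpha;\rho_\alpha).
\]
For $R\ge R_{cr}$, this also equals $E_{sp}(R-I_\alpha;\rho_\alpha)$.
\end{lemma}
\begin{proof}
From $1-c=2(1+\kappa\alpha^2)/g$ and $1+c=2(1+\kappa\alpha)/g$, we obtain
\[
R_\ell-I_\alpha=J(c),\qquad E_\ell=\frac{\rho_\alpha(1-c)}4,\qquad \rho_\alpha=\frac{4t_\ell c}{1-c^2}.
\]
For $\alpha\le\alpha_1$ we have $t_\ell\ge1$, so this is a point on the first piece of $E_{Sh}(\cdot\,;\rho_\alpha)$.

Next put $a'=\sigma^2\alpha/(1-\alpha)$. Then $1-a'=(1-\alpha/b)/(1-\alpha)$ and $a'\rho_\alpha=\kappa\alpha(1-\alpha)/(1+\kappa\alpha^2)$. It follows that $(a',h)$ solves (\ref{stat0}) for $(t,P)=(t_u,\rho_\alpha)$, and that
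\begin{equation}
R_u-I_\alpha=\frac12\ln\Big(1+\frac{a'^2\rho_\alpha}h\Big)=-\frac12\ln\Big(1-\frac{\sigma^2\kappa\alpha^2}{1+\kappa\alpha}\Big),\qquad
E_u=\frac{(1-a')^2\rho_\alpha+h-1-\ln h}2 .\label{Ru}
\end{equation}
For $\alpha\ge\alpha_1$ we have $t_u\le1$, so this is a point on the third piece. At $\alpha_1$, these two points are the ends of the second piece. This gives the identity on the segment, and continuity at $R_x$ and $R_{cr}$.

It remains to check that each rate occurs once. We have $R_\ell(0)=0$, and $R_\ell'=\kappa\big[\frac{1+2\alpha}g-\frac1{2(1+\kappa\alpha)}\big]>0$ because $g\le2(1+\kappa\alpha)$. By (\ref{Ru}), $R_u$ is strictly increasing, and it tends to $C$ as $\alpha\to b$.
\end{proof}

\begin{theorem}\label{thm:main}
Consider passive feedback under the expected power constraint (\ref{power}), with $\rho>0$ and $\sigma^2>0$.
\begin{enumerate}
\item For $0<R<C$, we have $E_{FB}(R)\ge E^*(R)>\Lambda(R)\ge E_{CL}(R)$.
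\item For $R_B<R<C$, we have $E_{FB}(R)=E^*(R)$. This range contains the nonempty interval $(R_B,R_{cr})$ below the critical rate.
\item If $E_{NoFB}=E_{Sh}$ at all positive rates and SNRs, then $E_{FB}(R)=E^*(R)$ for all $0<R<C$.
\end{enumerate}
\end{theorem}

The proof occupies the next two subsections.

\subsection{Feedback Error Exponent Lower Bound}
The transmitter first sends an open-loop codeword. It then knows $\bw$, so it can compute the conditional error probability $P_e(m,\bw)$, which is taken over $\bu$. If this is unusually large, it retransmits. We therefore need to control $P_e(m,\bw)$ only for typical $(m,\bw)$.

\begin{lemma}\label{lem:typ}
Let $0<R<C$ and $\epsilon>0$. Draw $M=\lceil e^{LR}\rceil$ codewords with independent $\cN(0,\rho)$ entries. There are a decoding rule and a $\delta>0$ such that, for large $L$,
\[
\Pr\big[P_e(m,\bw)>e^{-L(E^*(R)-\epsilon)}\big]\le e^{-L\delta}.
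\]
The probability is over the codebook, $m$, and $\bw$.
\end{lemma}
\begin{proof}
Let $\alpha=\alpha(R)$. The decoder maximizes $\Psi_j=\sum_k\psi(x_j[k],y[k])$ over $j$, for a function $\psi$ chosen below. Ties count as errors. In single-letter expressions, $x,x'\sim\cN(0,\rho)$ and $w\sim\cN(0,b)$ are independent unless a law $Q$ is named. We use the following identity: if $Q$ is the density proportional to $fe^{-\chi}$, where $f$ is a density, then
\begin{equation}
-\ln\int fe^{-\chi}=D(Q\|f)+\Ex_Q\chi .\label{gibbs}
\end{equation}

\emph{Case 1: $R\ge R_x$.} Let $t=t_u\le1$ and $a=1-(1-\alpha/b)/(1+\kappa\alpha^2)$. Then $h-1=\kappa\alpha(1-a)$ and $bh+s=ab/\alpha$. Let $Q(y|x,w)$ be $\cN(ax+hw,sh)$. Under $Q$, the variance of $y$ given $x$ and the total variance of $y$ are
\[
V_0=abh/\alpha,\qquad V_1=V_0+a^2\rho=ab(1+\kappa\alpha)/\alpha ,
\]
and $t=(1-a)V_1/(as)$. Choose $\psi(x,y)=\ln[\phi_{V_0}(y-ax)/\phi_{V_1}(y)]$, so that $\Ex_{x'}e^{\psi(x',y)}=1$ for every $y$.

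The error indicator is at most $(\sum_{j\ne m}e^{\Psi_j-\Psi_m})^t$. Averaging over the other codewords with Jensen's inequality gives
\begin{equation}
\Ex[P_e(m,\bw)\mid\bx_m,\bw]\le M^te^{-\sum_k\Phi(x_m[k],w[k])},\qquad
\Phi(x,w)=-\ln\int\phi_s(y-x-w)e^{-t\psi(x,y)}dy .\label{c1}
\end{equation}
As a function of $y$, the integrand is proportional to $Q(y|x,w)$. Indeed, the coefficient of $yw$ in both exponents is $1/s$, and the coefficients of $y^2$ and $yx$ match because
\[
\frac1s-\frac t{V_0}+\frac t{V_1}=\frac1{sh},\qquad \frac1s-\frac{ta}{V_0}=\frac a{sh}.
\]
By (\ref{gibbs}),
\[
\Ex\Phi=\frac{(1-a)^2\rho+(h-1)^2b}{2s}+\frac{h-1-\ln h}2+\frac t2\ln\frac{V_1}{V_0}=E_u+tR_u=E^*(R)+tR .
\]
The last equality also holds on the segment, where $t=1$.

\emph{Case 2: $R<R_x$.} Let $t=t_\ell>1$. Let $Q(x'|x,w)$ be $\cN(q_1x+q_2w,V)$, with
\[
q_1=1-2/g,\qquad q_2=2\kappa\alpha/g,\qquad V=4\rho(1+\kappa\alpha)/g^2 .
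\]
Since $q_1^2\rho+q_2^2b+V=\rho$, the variable $x'$ is $\cN(0,\rho)$ under $Q$. Choose $\psi(x,y)=\gamma xy-\gamma'x^2$, with $\gamma=(1-\alpha)/(2s)$. For $y=x+w+u$, put
\[
\chi(x,w,x')=-\ln\Ex_ue^{\psi(x',y)-\psi(x,y)}=\gamma(x-x')(x+w)-\tfrac12\gamma^2s(x-x')^2+\gamma'(x'^2-x^2).
\]
The union and Chernoff bounds, together with subadditivity of the power $1/t$, give
\begin{equation}
\Ex[P_e(m,\bw)^{1/t}\mid\bx_m,\bw]\le Me^{-\frac1t\sum_k\Phi(x_m[k],w[k])},\qquad
\Phi(x,w)=-t\ln\int\phi_\rho(x')e^{-\chi/t}dx' .\label{c2}
\end{equation}
Fix $\gamma'$ so that the coefficient of $x'^2$ in the exponent of the integrand is $-1/(2V)$. The coefficients of $x'w$ and $x'x$ are $\gamma/t=q_2/V$ and $\gamma(1-\gamma s)/t=q_1/V$. So the integrand is proportional to $Q(x'|x,w)$, and (\ref{gibbs}) gives
\[
\Ex\Phi=\frac t2\ln\frac\rho V+\frac{2\rho}g\big[\gamma(1-\alpha)-\gamma^2s\big]=tR_\ell+E_\ell=E^*(R)+tR .
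\]

In both cases $\Phi$ is a quadratic polynomial in Gaussian variables. By the Chernoff bound, $\sum_k\Phi\ge L(\Ex\Phi-\epsilon/3)$ outside an event of exponentially small probability. By Markov's inequality applied to (\ref{c1}) or (\ref{c2}), $P_e(m,\bw)\le e^{L\epsilon/3}M^te^{-\sum_k\Phi}$ outside another such event. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, part 1]
Take the random codebook of Lemma \ref{lem:typ}. Call the event $P_e(m,\bw)>e^{-L(E^*(R)-\epsilon)}$ an alarm. By Markov's inequality, the average codeword energy is at most $L\rho(1+\epsilon/2)$ with probability at least $\epsilon/(2+\epsilon)$. Likewise, the alarm probability of the codebook is at most $e^{-L\delta/2}$ with probability tending to one. Fix a codebook with both properties.

Append $L'=\lceil\epsilon L\rceil$ channel uses. Give the messages distinct labels in $\{1,\ldots,\lceil e^{R/\epsilon}\rceil\}^{L'}$. On an alarm, the transmitter sends $L$ times the label of $m$. Otherwise it sends zeros. This costs expected energy $O(L^3e^{-L\delta/2})$, so (\ref{power}) holds at length $L+L'$ for large $L$.

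The receiver rounds each appended output to the nearest multiple of $L$. If it finds $L$ times a label, it announces that message. Otherwise it keeps its first decision. The error probability is at most
\[
e^{-L(E^*(R)-\epsilon)}+2L'e^{-L^2/8}.
\]
Hence $E_{FB}(R/(1+2\epsilon))\ge(E^*(R)-\epsilon)/(1+\epsilon)$. Since $E^*$ is continuous and $\epsilon$ is arbitrary, $E_{FB}\ge E^*$.

For the strict inequality, write $\Lambda(R)=\sup_{t,\nu}[\nu^{-1}e(t,S(\nu))-tR]$. We have $S(\nu)\le\nu\rho/s$ and $e(t,P)\le\min\{P/2,\frac t2\ln(1+P)\}$. So the bracket can exceed $E^*(R)/2$ only on a compact subset of $(0,\infty)\times[1,\infty)$. With $\alpha=\alpha(R)$, Lemmas \ref{lem:cmp} and \ref{lem:id} bound the bracket by
\[
\nu^{-1}e(t,\bar S_\alpha(\nu))-tR<e(t,\rho_\alpha)-t(R-I_\alpha)\le E^*(R).
\]
The left side is continuous in $(t,\nu)$, so its maximum on the compact set is less than $E^*(R)$.
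\end{proof}

\subsection{Feedback Error Exponent Upper Bound and Special Cases}
The next lemma transfers any open-loop upper bound to the channel with feedback.

\begin{lemma}\label{lem:conv}
Let $0\le\alpha<1$, $0<R'<R-I_\alpha$, and $P'>\rho_\alpha$. Then $E_{FB}(R)\le E_{NoFB}(R';P')$.
\end{lemma}
\begin{proof}
Fix a feedback code of length $L$ with $M\ge e^{LR}$ messages, and let $f$ be the density of $\bv$. For $\epsilon>0$, let $\mathcal G$ be the set of pairs $(m,\bv)$ for which
\[
\|\bx\|^2\le L(\rho+\epsilon),\qquad \big|\|\bw\|^2-Lb\big|\le L\epsilon,\qquad |\bx^T\bw|\le L\epsilon,\qquad f(\bv)\ge e^{-L\epsilon}\phi_{b+\alpha^2\rho}(\bv).
\]
Recall that $(m,\bv)$ determines $\bx$ and $\bw$. The first condition has probability at least $\epsilon/(\rho+\epsilon)$, by Markov's inequality. The terms $x[k]w[k]$ are martingale differences, so $\Ex(\bx^T\bw)^2\le Lb\rho$. By Chebyshev's inequality, the second and third conditions fail with probability $O(1/L)$. The fourth fails with probability at most $e^{-L\epsilon}$. Thus, uniformly over codes,
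\[
\Pr[\mathcal G]\ge\frac\epsilon{\rho+\epsilon}-o(1).
\]

On $\mathcal G$ we have $\|\bv\|^2\le L(b+\alpha^2\rho+O(\epsilon))$, where the implied constants depend only on $\rho$, $\sigma$, and $\alpha$. The posterior probability of the message therefore satisfies
\[
\Pr[m|\bv]=\frac{\phi_b(\bw)}{Mf(\bv)}\le\frac{e^{L\epsilon}\phi_b(\bw)}{M\phi_{b+\alpha^2\rho}(\bv)}\le e^{-L(R-I_\alpha-O(\epsilon))}.
\]
Put $\tilde\bx_m(\bv)=(1-\alpha)(\bx_m(\bv)-\omega\bv)/\sqrt s$. By (\ref{resid}), $\|\tilde\bx_m(\bv)\|^2\le L(\rho_\alpha+O(\epsilon))$ on $\mathcal G$. Fix $\epsilon$ so small that, on $\mathcal G$,
\[
\Pr[m|\bv]\le e^{-L(R'+\epsilon)},\qquad \|\tilde\bx_m(\bv)\|^2\le LP'.
\]

Let $\pi_L$ be the infimum of the average error probability of open-loop codes of length $L$, rate at least $R'$, and codeword energies at most $LP'$. Let $M'=\lceil e^{LR'}\rceil$, and fix $\bv$. By (\ref{resid}), a shift and a scaling turn $\by$ into $\tilde\bx_m(\bv)$ plus white noise of unit variance. The given decoder thus becomes a decoder for the fixed words $\tilde\bx_m(\bv)$.

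Among the messages with $(m,\bv)\in\mathcal G$, fewer than $M'$ can have $\Pr[\text{error}|m,\bv]<\pi_L$. Otherwise, $M'$ of them would form an open-loop code with error probability below $\pi_L$. These exceptional messages have total posterior probability at most $M'e^{-L(R'+\epsilon)}\le2e^{-L\epsilon}$. Averaging over $\bv$ gives
\[
\Pr[\text{error}]\ge\pi_L\big(\Pr[\mathcal G]-2e^{-L\epsilon}\big).
\]
The last factor is bounded away from zero for large $L$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, parts 2 and 3]
Apply Lemma \ref{lem:conv} with $\alpha=\alpha(R)$, and let $R'\uparrow R-I_\alpha$ and $P'\downarrow\rho_\alpha$.

If $R\ge R_{cr}$, the sphere-packing bound and Lemma \ref{lem:id} give $E_{FB}(R)\le E_{sp}(R-I_\alpha;\rho_\alpha)=E^*(R)$.

If $R_B<R<R_{cr}$, then $\alpha=\alpha_1$, $\rho_\alpha=4c_1/(1-c_1^2)$, and $B(c_1)<R-I_\alpha<-\frac12\ln(1-c_1)$. Since $B$ is continuous, (\ref{burn}) applies to all $(R',P')$ near the limit. Therefore
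\[
E_{FB}(R)\le E_{Sh}(R-I_\alpha;\rho_\alpha)=E^*(R).
\]
Under the hypothesis of part 3, the same limit is valid at every rate. Part 1 supplies the reverse inequalities.
\end{proof}

We record three consequences.
\begin{enumerate}
\item By Theorems \ref{thm:lin} and \ref{thm:main}, $E_{lin}(R)<E_{FB}(R)$ for $R_{lin}\le R<C$.
\item The segment in (\ref{Estar}) has length $\frac12\ln(1+c_1)$. The part of it left open has length $B(c_1)-J(c_1)$, which is $O(c_1^2\ln(1/c_1))$ as $c_1\to0$. If $\sigma\to0$ with $\rho$ fixed, or $\rho\to0$ with $\sigma$ fixed, then $c_1\to0$. In either limit, the proportion of the segment on which $E_{FB}$ is determined tends to one.
\item Rankin's bound on spherical codes \cite{Rankin} gives the minimum-distance bound $E_{NoFB}(R;P)\le\frac P4e^{-2R}$. For $0<R\le R_x$, Lemma \ref{lem:conv} then gives $E_{FB}(R)\le\rho_\alpha(1-c^2)/4=(1+c)E^*(R)$, with $\alpha=\alpha(R)$. Here $c\le\min\{1,\kappa/8\}$, and no hypothesis is needed.
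\end{enumerate}

\section{Numerical Examples}
The values below are rounded evaluations of the formulas. They are not used in any proof.

Let $\rho=1$ and $\sigma^2=1$. Then $\alpha_1=(\sqrt3-1)/2$, and
\[
R_x\approx0.1308,\qquad R_B\approx0.1559,\qquad R_{cr}=\tfrac12\ln\tfrac32\approx0.2027,\qquad C\approx0.3466 .
\]
Between $R_B$ and $R_{cr}$, the reliability function is $E_{FB}(R)\approx0.2648-R$.

Next let $\rho=100$, $\sigma^2=0.01$, and $R=2.2$, so that $C\approx2.308$. Every $N\ge2$ contributes zero to (\ref{ECL}), and $E_{CL}(R)\approx0.0124$ is the open-loop value. A linear inner code with four symbols in five channel uses achieves about $0.0136$. The scheme of Section V achieves $E^*(R)\approx0.348$.

\section{Conclusions}
For passive noisy feedback under an expected power constraint, we found the reliability function on $(R_B,C)$, a range that extends below the critical rate. At every positive rate below capacity, our achievable exponent exceeds the Chance--Love bound. It equals Shannon's lower bound for an explicit open-loop channel, and upper bounds for that channel carry over to feedback codes. The rates $0<R\le R_B$ remain open, and tightness of Shannon's bound would settle them. We also found the best exponent of linear inner codes on $[R_{lin},C)$, where it is strictly suboptimal. The general scheme relies on rare high-power transmissions, so its exponent is not claimed under a peak energy constraint.

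\appendix[Proof of Lemma \ref{lem:two}]
For $\eta,\xi\ge0$, define
\[
\mathcal L(p,\lambda)=E_0\Big(t,\frac p{s+b\lambda}\Big)+\eta(\rho+b-p-b\lambda)+\xi\ln\lambda,\qquad
\Gamma(\eta,\xi)=\sup_{p\ge0,\ \lambda>0}\mathcal L(p,\lambda).
\]
Averaging $\mathcal L(p_i,\lambda_i)$ over $i$ shows that the left side of the lemma is at most $\Gamma(\eta,\xi)$.

\emph{Choice of multipliers.} The function $\Gamma$ is convex and lower semicontinuous. It is finite for $\eta>0$, since $E_0(t,P)\le\frac t2\ln(1+P)$. Taking $p=0$ and $\lambda=1+\rho/(2b)$ shows that $\Gamma\to\infty$ as $\eta+\xi\to\infty$. So $\Gamma$ has a minimizer, which we fix.

By (\ref{stat0}), $\partial_PE_0\sim t/(2P)$ as $P\to\infty$. Thus $E_0$ is unbounded, which forces $\eta>0$. Also, for $\xi'>0$,
\[
\Gamma(\eta,\xi')\le\Gamma(\eta,0)+\sup_{\lambda>0}(\xi'\ln\lambda-\eta b\lambda)=\Gamma(\eta,0)+\xi'\Big(\ln\frac{\xi'}{\eta b}-1\Big).
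\]
The last term is negative for small $\xi'$, which forces $\xi>0$.

For multipliers near $(\eta,\xi)$, the supremum defining $\Gamma$ is attained in a fixed compact set. By Danskin's theorem, the subdifferential of $\Gamma$ at $(\eta,\xi)$ is the convex hull of the vectors $(\rho+b-p-b\lambda,\ \ln\lambda)$ over the maximizers of $\mathcal L$. It contains zero. Hence there is a probability distribution on the maximizers with
\begin{equation}
\Ex[p+b\lambda]=\rho+b,\qquad \Ex\ln\lambda=0,\qquad \Gamma(\eta,\xi)=\Ex\,E_0\Big(t,\frac p{s+b\lambda}\Big).\label{mix}
\end{equation}

\emph{Counting the maximizers.} A maximizer with $p=0$ must have $\lambda=\mu:=\xi/(\eta b)$. For the others, put $r=s+b\lambda$ and $P=p/r$. At fixed $r$, the best $p$ is unique by strict concavity. By (\ref{stat0}), it is positive exactly when $2\eta r<t/(1+t)$, and then
\[
1-a=2\eta r,\qquad 1+P=\frac t{2\eta r}-\frac{2\eta r}{1-2\eta r}.
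\]
On the interval $s<r<t/(2\eta(1+t))$, the derivative of $\max_p\mathcal L$ with respect to $r$ is therefore
\[
\frac\xi{r-s}-\eta(1+P)=\frac{\xi-H(r)}{r-s},\qquad
H(r)=\frac t2\Big(1-\frac sr\Big)-2\eta^2(r-s)\,\frac r{1-2\eta r}.
\]
The first term of $H$ is strictly concave. The functions $r-s$ and $r/(1-2\eta r)$ are positive, increasing, and convex, so their product is convex. Thus $\xi-H$ is strictly convex. It has at most two zeros and passes from positive to negative at most once. So at most one maximizer has $p>0$.

\emph{Conclusion.} The distribution in (\ref{mix}) cannot be concentrated at $(0,\mu)$, since the first two equations would give $\rho=0$. It therefore puts a weight $1/\nu$, with $\nu\ge1$, on a single point $(p,\lambda)$ with $p>0$, and the remaining weight on $(0,\mu)$. The first two equations of (\ref{mix}) give
\[
\lambda=\mu^{1-\nu},\qquad p=\nu\rho-b\,[\mu^{1-\nu}+(\nu-1)\mu-\nu].
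\]
By (\ref{S}), $p/(s+b\lambda)\le S(\nu)$. The third equation gives $\Gamma(\eta,\xi)\le\nu^{-1}E_0(t,S(\nu))$, as required. \qed

\end{document}
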